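# COMPARISON AND ERROR BOUNDS FOR MONOTONE VARIATIONAL INEQUALITIES WITH A GAUSSIAN SKEW-SYMMETRIC PART

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality over a closed convex subset $X$ of the unit ball of $\Re^n$ with $F(x)=F_0(x)+n^{-1/2}(Gx+g)$. Here $F_0$ is monotone and continuous, $G$ is a Gaussian skew-symmetric matrix, and $g$ is an independent Gaussian vector. We first show that the distribution of the solution is at most twice that of a problem containing no random matrix. We then assume that the Gaussian width of $X$, penalized by the gap function of $F_0$, is at least $\kappa>0$. With high probability, every $x\in X$ is then within $\mu(\sqrt{\operatorname{res}(x)}+n^{-1/5})$ of the solution, where $\operatorname{res}(x)$ is its residual and $\mu$ depends on $\kappa$ only. No polyhedrality, separability or strong monotonicity is needed, and the exponent $1/2$ cannot be increased. If $F$ is also Lipschitz continuous, a regularized form of the Solodov–Tseng method attains distance $O(1/k)$ and residual $O(1/k^2)$ in $O(k)$ iterations for $k\le n^{1/5}$, with constants depending only on $\kappa$ and the Lipschitz constant.

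**Key words.** Monotone variational inequalities, error bound, projection-type methods, Gaussian comparison, nonexpansive maps.

**AMS subject classifications.** 90C33, 47H05, 60B20, 60G15

## 1. Introduction.

Given a nonempty closed convex set $X\subset\Re^n$ and a monotone continuous map $F:\Re^n\to\Re^n$, the problem VI$(X,F)$ asks for an $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in X. \tag{1}$$

We measure the failure of $x\in X$ to solve (1) by

$$\operatorname{res}(x)=\min\{\|F(x)+w\| : w\in N_X(x)\},$$

where $N_X(x)$ is the normal cone. A closely related measure is the natural residual $r(x)=x-[x-F(x)]^+$, where $[\cdot]^+$ is the projection onto $X$.

The extragradient method [15] and the modified projection methods of Solodov and Tseng [20] use only projections and values of $F$. Their speed is governed by how well the residual controls the distance to a solution. In [20], linear convergence is derived from the error bound

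$$\operatorname{dist}(x,\text{solution set})\le\mu\|r(x)\|\qquad\text{whenever }\|r(x)\|\le\delta. \tag{2}$$

This bound holds for affine $F$ and polyhedral $X$ [18], but its constants can be arbitrarily poor. Without an error bound, a deterministic first-order method cannot guarantee a residual of smaller order than $1/k$ after $k$ iterations in high dimension [17].

The experiments in [20] suggest that random problems obey other rules. On random linear programs the iteration counts hardly changed with the size. Problems with a random skew-symmetric matrix and a planted solution were much harder. This raises a question that (2) does not address: which error bound does a random skew-symmetric matrix produce, if the constant may not grow with the dimension?

In this paper we answer this question for the following model. Throughout, $X$ lies in the unit ball and

$$F(x)=F_0(x)+n^{-1/2}(Gx+g). \tag{3}$$

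The map $F_0$ is deterministic, monotone and continuous, and $G^T=-G$. The entries of $g$ and the entries of $G$ above the diagonal are independent standard Gaussians. The random part of $F$ thus has size of order one, and it adds no strong monotonicity. With $h$ a standard Gaussian vector, define

$$\operatorname{gap}(y)=\max_{x\in X}F_0(x)^T(y-x),\qquad \omega=\mathbb E\max_{y\in X}\big\{n^{-1/2}h^Ty-\operatorname{gap}(y)\big\}. \tag{4}$$

Our main result, Theorem 4.1, states that if $\omega\ge\kappa>0$, then with probability at least $1-\exp(-cn^{1/5})$,

$$\|x-x^*\|\le\mu\big(\sqrt{\operatorname{res}(x)}+n^{-1/5}\big)\qquad\forall x\in X, \tag{5}$$

where $\mu$ and $c$ depend on $\kappa$ only. If $F$ has Lipschitz constant $L\ge1$, applying (5) to $[x-F(x)]^+$ gives a bound in terms of the natural residual:

$$\|x-x^*\|\le\|r(x)\|+\mu\big(\sqrt{2L\|r(x)\|}+n^{-1/5}\big)\qquad\forall x\in\Re^n.$$

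For $F_0=0$, the number $\omega$ is the normalized Gaussian width $w$ of $X$. It is bounded below independently of $n$ for the ball and for the inscribed cube. The same holds for a product of $m$ simplices and ellipsoids of bounded dimension and of diameter comparable to $m^{-1/2}$. Two estimates cover nonzero $F_0$.

* If $\|F_0\|\le b$ on $X$, then $\omega\ge w-2b$.
* Suppose $F_0$ is cocoercive with constant $1/L_0$, where $L_0\ge1$, and vanishes at some $x_0\in X$. Then $\operatorname{gap}(y)\le L_0\|y-x_0\|^2/4$. Shrinking $X$ toward $x_0$ by the factor $w/(2L_0)$ gives $\omega\ge w^2/(4L_0)$. In this case the random part may be any fixed small fraction of $F$.

The paper is organized as follows. In §2 we compare the solution of VI$(X,F)$ with that of a problem in which $G$ is replaced by a Gaussian vector and a *positive* multiple of the identity (Theorem 2.2). This comparison holds for every $n$ and needs no condition on $\omega$. In §3 we prove that a nonexpansive map of $\Re^n$ into itself which loses a fixed fraction of the Gaussian variance at scale one loses a fraction of order at least $s$ at scale $s$ (Theorem 3.1). This is the source of the exponent in (5). In §4 we prove (5), and show that neither the exponent can be increased nor the matrix $G$ or the condition on $\omega$ omitted. In §5 we derive rates for projection-type methods. Some limitations are discussed in §6.

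The closest probabilistic analyses we know are those of Anagnostides and Sandholm [2] for perturbed matrix games and of Xiong [23] for random linear programs. They prove linear convergence for polyhedral problems, with constants polynomial in the dimension. The bound (5) concerns the complementary regime in which the number of iterations is small compared with the dimension. Average-case rates for unconstrained bilinear games are obtained in [8] by spectral methods.

Theorem 2.2 is an analogue of the convex Gaussian min-max theorem [13, 21, 22]. That theorem concerns saddle-point problems with a rectangular Gaussian matrix, whereas (1) need not come from any objective function. Our proof counts zeros by the Kac–Rice method, as has been done for nongradient random fields in [11]. For Gaussian symmetric games, the distribution of the support of the solution is determined in [6]. Limits of certain random complementarity problems with correlated entries are found by message passing in [14]. Theorem 3.1 resembles Borell's noise-stability inequality for sets [5]. Its proof starts from the classical identity behind the rigidity of isometries, of which [10] gives a quantitative version in fixed dimension. To our knowledge, Theorems 2.2, 3.1 and 4.1 are new.

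We close with notation. Positive semidefinite matrices need not be symmetric. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the entrywise inner product and norm. The density of $sh$ is $\varphi_s$, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We use the area formula for Lipschitz maps [9], basic facts on maximal monotone maps [19, Ch. 12], and the following Gaussian inequalities [16]:

* Poincaré's inequality: $\operatorname{Var}f(h)\le\mathbb E\|\nabla f(h)\|_F^2$.
* Concentration: $\mathbb Ee^{f(h)-\mathbb Ef(h)}\le e^{\ell^2/2}$ if $f$ is real and $\ell$-Lipschitz.
* The distance inequality: $\mathbb P(h\in E)\le\exp(-\mathbb E\operatorname{dist}(h,E)^2/4)$.

For large $n$, the events $\|G\|\le3\sqrt n$ and $\|h\|\le2\sqrt n$ fail with probability at most $e^{-cn}$.

## 2. A Comparison Theorem.

Put $T=\sqrt n\,(F_0+N_X)$, a maximal monotone map with domain $X$. Then VI$(X,F)$ reads

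$$t^*\in T(x^*),\qquad t^*+Gx^*+g=0. \tag{6}$$

For each $G$, the map $(T+G)^{-1}$ is maximal monotone with domain $\Re^n$, so it is single-valued almost everywhere. Hence $(x^*,t^*)$ is almost surely unique.

We parametrize the graph of $T$ by $v\in\Re^n$ through $x_v=(I+T)^{-1}(v)$ and $t_v=v-x_v$, and we write $v^*=x^*+t^*$. For almost every $v$, the derivative $J_v$ of $x_v$ exists and $\|2J_v-I\|\le1$. Define

$$\rho_v=(1+\|x_v\|^2)^{1/2},\qquad W_v=x_v^Tt_v,\qquad\Delta_v(M)=\det(I-J_v+MJ_v).$$

Thus $\Delta_v(M)$ is the Jacobian determinant of $v\mapsto t_v+Mx_v$. If $J_v$ is invertible, then $\Delta_v(M)=\det J_v\cdot\det(B+M)$, where $\det J_v>0$ and $B=J_v^{-1}-I$ is positive semidefinite. In general $J_v$ is the limit of the invertible matrices $(1-\eta)J_v+\eta I$ as $\eta\downarrow0$. So the facts about $\det(B+M)$ used below carry over to $\Delta_v(M)$.

**LEMMA 2.1.** *Let $B$ be positive semidefinite and let $\xi$ be a standard Gaussian scalar.*

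*(a) If $P$ is symmetric positive semidefinite, then $0\le\det B\le\det(B+P)$ and $|\det(B-P)|\le\det(B+P)$.*

*(b) If $a\ge1$ and $\operatorname{rank}E\le2$, then $|\det(B+aI+E)|\le(1+\|E\|)^2\det(B+aI)$.*

*(c) If $H$ is symmetric positive definite, then $\mathbb E\det(B+HGH)=\mathbb E\det(B+\xi H^2)$.*

*Proof.* In (a), continuity and congruence reduce the claim to $P=I$. It then holds because the eigenvalues of $B$ have nonnegative real parts. Part (b) follows from $\|(B+aI)^{-1}\|\le1$.

In (c) we may take $H=I$. Expand $\det(B+G)$ in products of minors of $G$ and complementary minors of $B$. A nonprincipal minor of $G$ changes sign when a suitable coordinate is reflected, so it has mean zero. A principal minor of odd order vanishes. One of even order $j$ is a squared Pfaffian, whose mean is the number of perfect matchings of $j$ points (cf. [12]). In both cases the mean of a principal minor of order $j$ is $\mathbb E\xi^j$. □

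The comparison problem uses a standard Gaussian vector $(h,h_0)\in\Re^{n+1}$. It asks for $(x,t,\tau)$ with

$$t\in T(x),\quad\tau>0,\quad t+\tau x=\rho h,\quad\tau-x^Tt=\rho h_0,\qquad\text{where }\rho=(1+\|x\|^2)^{1/2}. \tag{7}$$

Once the scalars $\tau$ and $\rho$ are known, $x=(T+\tau I)^{-1}(\rho h)$ solves a strongly monotone problem.

**THEOREM 2.2.** *The system (7) has at most one solution. For every Borel set $E\subset\Re^{2n}$,*

$$\mathbb P\big((x^*,t^*)\in E\big)\le2\,\mathbb P\big(\text{(7) has a solution with }(x,t)\in E\big).$$

*Proof.* Given a solution of (7), put $\hat x=(x,1)/\rho$ and $\hat t=(t,-x^Tt)/\rho$. Then $\|\hat x\|=1$, $\hat t^T\hat x=0$ and $(h,h_0)=\hat t+\tau\hat x$. For a second solution, marked with primes, we get

$$\tau'+\tau=(\hat t+\tau\hat x)^T\hat x'+(\hat t'+\tau'\hat x')^T\hat x=(\tau+\tau')\,\hat x^T\hat x'-\frac{(t-t')^T(x-x')}{\rho\rho'}.$$

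Monotonicity forces $\hat x=\hat x'$, and then the two solutions coincide.

For fixed $G$, apply the area formula to $v\mapsto-(t_v+Gx_v)$. It shows that $(v^*,G)$ has the distribution

$$\Delta_v(G)\,\varphi_1(t_v+Gx_v)\,dv\,\mathbb P(dG). \tag{8}$$

Fix $v$ and drop it as a subscript. The vector $Gx+g$ has covariance $\rho^2I-xx^T$, so its density at $-t$ is

$$p=(2\pi)^{-n/2}\rho^{1-n}\exp\Big(-\frac{\|t\|^2+W^2}{2\rho^2}\Big).$$

Expanding the squares gives, for every $\tau$,

$$p\,e^{-\tau^2/2}=\rho\,\varphi_\rho(t+\tau x)\exp\Big(-\frac{(\tau-W)^2}{2\rho^2}\Big). \tag{9}$$

Now condition on $Gx+g=-t$. The compression of $G$ to $x^\perp$ is unaffected. The vector $Gx\in x^\perp$ acquires the mean $(Wx-\|x\|^2t)/\rho^2$, and its standard deviation is divided by $\rho$. So the conditional distribution of $G$ is that of $G_0+HGH$, where

$$G_0=(xt^T-tx^T)/\rho^2,\qquad H^2=I-xx^T/\rho^2.$$

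By Lemma 2.1(c) and (a), the density of $v^*$ equals

$$p\,\mathbb E\Delta(G_0+\xi H^2)\le2\int_0^\infty p\,\Delta(G_0+\tau H^2)\,\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\,d\tau. \tag{10}$$

It remains to identify the integrand. The map $Y(v,\tau)=(t+\tau x,\ \tau-W)/\rho$ is locally Lipschitz, and it is injective for $\tau>0$ by the first paragraph. The first $n$ rows of $\rho\,dY$ are

$$dt+\tau\,dx+x\,d\tau-(t+\tau x)\,x^Tdx/\rho^2.$$

Adding $x^T$ times these rows to the last row turns it into $\rho^2d\tau-t^Tdx$. Eliminating $d\tau$ from the first $n$ rows then leaves $dt+(G_0+\tau H^2)\,dx$. So the Jacobian determinant of $Y$ is $\rho^{1-n}\Delta(G_0+\tau H^2)$. By (9), the integrand in (10) is this determinant times the standard Gaussian density at $Y(v,\tau)$. Integrating (10) over $\{v:(x_v,t_v)\in E\}$ and applying the area formula to $Y$ proves the theorem. □

The factor 2 is attained for $n=1$, $X=[-1,1]$, $F_0=0$ and the event $x^*=1$. The next result is the only place where $\omega$ enters the analysis.

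**COROLLARY 2.3.** *If $\omega>0$, then $\mathbb P(W_{v^*}<\omega\sqrt n/4)\le2e^{-\omega^2n/16}$.*

*Proof.* The function $f(h)=\max_{y\in X}\{h^Ty-\sqrt n\operatorname{gap}(y)\}$ is 1-Lipschitz with mean $\omega\sqrt n$. Let $(x,t,\tau)$ solve (7) and put $W=x^Tt$. For $y\in X$,

$$\sqrt n\operatorname{gap}(y)\ge t^T(y-x)\ge\rho h^Ty-\tau-W=\rho(h^Ty-h_0)-2W.$$

Since $\rho\ge1$ and $\operatorname{gap}(y)\ge0$, this gives $2W\ge\rho(f(h)-h_0)$. By concentration, $f(h)-h_0\ge\omega\sqrt n/2$ with probability at least $1-e^{-\omega^2n/16}$. Now apply Theorem 2.2. □

## 3. Nonexpansive Maps under Gaussian Noise.

Let $R:\Re^n\to\Re^n$ be nonexpansive. Let $u$ and $u'$ be standard Gaussian vectors whose corresponding coordinates have correlation $\theta\in[0,1]$. Define

$$e(\theta)=n-\mathbb E\langle\nabla R(u),\nabla R(u')\rangle=n-\sum_{j\ge1}ja_j\theta^{j-1},$$

where $a_j=\mathbb E\|R_j(u)\|^2$ and $R=\sum_jR_j$ is the Hermite expansion by degree. The function $e$ is concave, nonincreasing and nonnegative, and $e(0)\ge n-\operatorname{Var}R(u)$. Concavity alone gives $e(\theta)\ge(1-\theta)e(0)$. Much more is true because the domain and range of $R$ have the same dimension.

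**THEOREM 3.1.** *For every nonexpansive $R:\Re^n\to\Re^n$ and every $\theta\in[0,1]$,*

$$e(\theta)\ge\tfrac1{24}\sqrt{1-\theta}\;e(0).$$

*Consequently, if $0<s\le1$ and $u=\sqrt{1-s^2}\,u_0+sh$ with $u_0,h$ independent standard Gaussian vectors, then*

$$s^2n-\mathbb E\operatorname{Var}(R(u)\mid u_0)\ge\tfrac1{36}\,s^3\,\big(n-\operatorname{Var}R(u)\big). \tag{11}$$

*Proof.* The main step is to show that

$$-e'(0)\le11\,e(\theta)/\sqrt{1-\theta}\qquad\text{for }\tfrac12\le\theta<1. \tag{12}$$

We may assume $R_0=0$. Put $b=(1-\theta)^{-1/2}$ and

$$f(u)=\theta^{-1/2}\,\mathbb E_hR(\sqrt\theta\,u+\sqrt{1-\theta}\,h)=\sum_j\theta^{(j-1)/2}R_j(u).$$

Let $K=\nabla f$, $A=I-K^TK$ and $A'=I-KK^T$. Since $\|K\|\le1$, both $A$ and $A'$ lie between $0$ and $I$. Since $K$ is square, they have the same trace. Hence

$$\mathbb E\|A\|_F^2\le\mathbb E\operatorname{tr}A=\mathbb E\operatorname{tr}A'=e(\theta).$$

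In the rest of this step, subscripts denote coordinates. Define two arrays, both symmetric in $j,k$:

$$\Theta_{ajk}=\mathbb E[u_k\,\partial_jR_a(u)],\qquad H_{ajk}=\partial_j\partial_kf_a=b\sqrt\theta\;\mathbb E_h\big[h_k\,\partial_jR_a(\sqrt\theta u+\sqrt{1-\theta}h)\big].$$

Then $\|\Theta\|_F^2=2a_2=-e'(0)$ and $\mathbb EH=\sqrt\theta\,\Theta$. Bessel's inequality and $\|\nabla R\|\le1$ show that contracting any one index of $\Theta$ with a unit vector leaves a matrix of Frobenius norm at most 1. For $H$ the corresponding bound is $b$. Therefore the matrices

$$M'_{aa'}=\sum_{j,k}\Theta_{ajk}H_{a'jk},\qquad M_{ij}=\sum_{a,k}H_{aik}\Theta_{ajk}$$

have operator norm at most $b$.

Differentiating $A=I-K^TK$ gives the classical identity

$$\sum_aK_{ai}H_{ajk}=\tfrac12\big(\partial_iA_{jk}-\partial_jA_{ik}-\partial_kA_{ij}\big).$$

Insert $I=A'+KK^T$ in the first index of $\langle\Theta,H\rangle$ and use this identity. The result is

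$$\langle\Theta,H\rangle=\langle A',M'\rangle+\sum_{a,i,j,k}K_{ai}\Theta_{ajk}\big(\tfrac12\partial_iA_{jk}-\partial_kA_{ij}\big).$$

Write $(\Theta u)_{aj}=\sum_k\Theta_{ajk}u_k$, $\Theta[w]_{jk}=\sum_aw_a\Theta_{ajk}$ and $\mathcal Lf=Ku-\sum_i\partial_i^2f$. Gaussian integration by parts yields

$$\sqrt\theta\,\|\Theta\|_F^2=\mathbb E\langle A',M'\rangle+\mathbb E\langle A,M\rangle-\mathbb E\langle KA,\Theta u\rangle+\tfrac12\mathbb E\langle A,\Theta[\mathcal Lf]\rangle. \tag{13}$$

Each of the first two terms is at most $b\,e(\theta)$. The third is at most $\sqrt{e(\theta)}\,\|\Theta\|_F$ in absolute value. For the last, split $\mathcal Lf=f+(\mathcal Lf-f)$. Poincaré's inequality and $\|K\|\le1$ give $\mathbb E\|\Theta[f]\|_F^2\le\|\Theta\|_F^2$. The operator $\mathcal L$ multiplies the Hermite component of degree $j$ by $j$, and $(j-1)\theta^{j-1}(1-\theta)\le1-\theta^{j-1}$. So

$$\mathbb E\|\Theta[\mathcal Lf-f]\|_F^2\le\sum_j(j-1)^2\theta^{j-1}a_j\le b^2\sum_jja_j(1-\theta^{j-1})\le b^2e(\theta).$$

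Thus (13) gives $\sqrt\theta\,\|\Theta\|_F^2\le\frac52b\,e(\theta)+\frac32\sqrt{e(\theta)}\,\|\Theta\|_F$. Since $\theta\ge\frac12$ and $b\ge1$, solving this quadratic inequality proves (12).

Now let $\theta=1-\ell^2$ with $0<\ell^2\le\frac12$, and let $0\le\sigma\le1-2\ell^2$. For a standard Gaussian vector $w$, consider the nonexpansive map

$$h\mapsto R(\sqrt\sigma\,w+\sqrt{1-\sigma}\,h)/\sqrt{1-\sigma}.$$

The average over $w$ of its function $e$ is $\theta'\mapsto e(\sigma+(1-\sigma)\theta')$. Apply (12) to this map with $\theta'=1-\ell^2/(1-\sigma)$ and average. We obtain

$$-e'(\sigma)\le\frac{11\,e(1-\ell^2)}{\ell\sqrt{1-\sigma}}.$$

Integration gives $e(0)\le e(1-2\ell^2)+22\,e(1-\ell^2)/\ell$. Concavity gives $e(1-2\ell^2)\le2e(1-\ell^2)$. This proves the first assertion for $\theta\ge\frac12$. For $\theta<\frac12$ it follows from concavity.

Finally, the left side of (11) equals $\int_{1-s^2}^1e(\theta)\,d\theta$, so (11) follows by integration. □

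The order $\sqrt{1-\theta}$ is attained by the map $u\mapsto(|u_1|,\dots,|u_n|)$, for which $e(\theta)=(2n/\pi)\arccos\theta$.

We need a version of (11) with exponentially small failure probability. Define the deficit

$$\delta(u,u')=\|u-u'\|^2-\|R(u)-R(u')\|^2\ge0.$$

The parallelogram law, applied to $u,u',p$ and to their images, gives

$$\delta(u,p)\le\delta(u,p)+\delta(u',p)\le\tfrac12\delta(u,u')+2\big\|p-\tfrac12(u+u')\big\|^2. \tag{14}$$

**LEMMA 3.2.** *Given $\kappa_1,C_1>0$, there are $c,s_0>0$ with the following property. Let $u$ have density $\varphi_\rho$ with $1\le\rho\le2$, and suppose $\operatorname{Var}R(u)\le(1-\kappa_1)\rho^2n$. Let $0<s\le s_0$, and let $b:\Re^n\to\Re^n$ be $C_1s$-Lipschitz with $\|b\|\le C_1s\sqrt n$. Then, for all $u$ outside a set of probability at most $e^{-cns^4}$,*

$$\mathbb P_h\big(\delta(u,\,u+b(u)+sh)\le cns^3\big)\le e^{-cns}.$$

*Proof.* Put $D(u)=\mathbb E_h\,\delta(u,\,u+\frac12(b(u)+sh))$. Fix $u$, and let $E$ be the set of $h$ with $\delta(u,u+b(u)+sh)\le D(u)$. If $E$ is nonempty, (14) gives

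$$D(u)\le\tfrac12D(u)+\tfrac12s^2\,\mathbb E\operatorname{dist}(h,E)^2.$$

Hence $\mathbb P(h\in E)\le\exp(-D(u)/(4s^2))$. It suffices to show that $D(u)\ge cns^3$ with probability at least $1-e^{-cns^4}$.

The function $D$ is a difference of squares of two $C$-Lipschitz functions bounded by $Cs\sqrt n$, so it is $Cs\sqrt n$-Lipschitz. By concentration, it is enough to prove $\mathbb ED(u)\ge cns^3$.

Let $\ell=s/7$. Since $3\ell^2\le s^2/16\le\rho^2$, we can write

$$u=u_0+\ell h_1,\qquad sh/4=w_0+\ell(h_2-h_1),$$

where $h_1,h_2$ are standard Gaussian vectors, independent of each other and of the Gaussian pair $(u_0,w_0)$. Put

$$p=u+\tfrac14(b(u_0)+sh)=p_0+\ell h_2,\qquad p_0=u_0+\tfrac14b(u_0)+w_0.$$

Condition on $(u_0,w_0)$. Then $u$ and $p$ are independent. The means of $R(u)$ and $R(p)$ differ by at most $\|u_0-p_0\|$, and the variance of $R(p)$ is at most $\ell^2n$. Together with (11), rescaled by $\rho$, this gives

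$$\mathbb E\,\delta(u,p)\ge\ell^2n-\mathbb E\operatorname{Var}(R(u)\mid u_0)\ge\kappa_1\ell^3n/72.$$

On the other hand, (14) gives

$$\mathbb E\,\delta(u,p)\le\tfrac12\mathbb ED(u)+\tfrac18\mathbb E\|b(u)-b(u_0)\|^2\le\tfrac12\mathbb ED(u)+C_1^2s^4n.$$

The claim follows when $s_0$ is small. □

## 4. The Error Bound.

**THEOREM 4.1.** *For each $\kappa\in(0,1]$ there are $\mu\ge1$ and $c>0$ with the following property. Let $X$ be a nonempty closed convex subset of the unit ball of $\Re^n$, let $F_0$ be monotone and continuous, and let $F$ be given by (3). If $\omega\ge\kappa$, then (5) holds with probability at least $1-\exp(-cn^{1/5})$.*

The idea of the proof is as follows. A distant point with a small residual would let a small random change of $g$ move the solution along a nearly flat part of the graph of $T$, with a probability that we can bound from below. Counting pairs of solutions and using Lemma 3.2 gives a smaller upper bound for the same probability.

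From here on, $c$ and $C$ denote positive constants depending only on $\kappa$. We may assume that $n$ is large, since (5) is trivial when $\mu n^{-1/5}\ge2$.

We also replace $F_0$ by $F_0+n^{-1/2}I$. This changes $\omega$ and all residuals by at most $n^{-1/2}$. The bound (5) for the new problem, applied to $x$ and to the old solution, implies (5) for the old problem with a larger $\mu$. So, until the theorem is proved, we assume that $T$ is strongly monotone with modulus 1 and that $\omega\ge\kappa/2$. The map

$$S(w)=(T+G)^{-1}(w-g)-x^*$$

is then monotone and nonexpansive, with $S(0)=0$.

We first replace the random determinant in (8) by one that does not involve $G$. By the *grid* we mean the multiples of $n^{-10}$. For $\tau>0$ put

$$\psi_v(\tau)=\log\Delta_v(\tau I)-\tau^2/2.$$

Let $\tau_v$ be the least maximizer of $\psi_v$ among the grid points in $[1,2\sqrt n]$, and put $\Psi_v=\psi_v(\tau_v)$. Since $(B+\tau I)^{-1}$ is positive semidefinite with norm at most $1/\tau$,

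$$-\tau\le\psi_v'(\tau)\le n/\tau-\tau,\qquad|\psi_v''(\tau)|\le1+n/\tau^2.$$

The first pair of bounds gives $\psi_v\le\Psi_v+1$ on $(0,\infty)$, and

$$\int_0^\infty e^{\psi_v(\tau)+a\tau}\,d\tau\le C\sqrt n\,e^{\Psi_v+2a\sqrt n}\qquad\text{for }0\le a\le\sqrt n. \tag{15}$$

The bound on $\psi_v''$, together with $\psi_v(2\tau_v-\tau)\le\Psi_v+1$, gives

$$\Psi_v\le\psi_v(\tau)+1+C(\tau-\tau_v)^2\qquad\text{if }\tau_v\ge\kappa\sqrt n/32\text{ and }|\tau-\tau_v|\le\tau_v/2. \tag{16}$$

Let $V=\{v:\|t_v\|\le7\sqrt n\}$. Divide $V$ into at most $n^C$ cells $V_{\tau,\rho}$ according to $\tau=\tau_v$ and the grid point $\rho$ nearest to $\rho_v$. By Lemma 2.1(a) and (b),

$$\Delta_v(G_0+\tau H^2)\le(1+\|G_0\|)^2\,\Delta_v(\max\{\tau,1\}I).$$

So (10), (15) and (9) give, for Borel sets $E\subset V$,

$$\mathbb P(v^*\in E)\le n^C\int_Ep_ve^{\Psi_v}\,dv, \tag{17}$$

$$\int_Ep_ve^{\Psi_v}\,dv\le C\sum_{\tau,\rho}\int_{E\cap V_{\tau,\rho}}e^{-(\tau-W_v)^2/4}\,\varphi_\rho(t_v+\tau x_v)\,\Delta_v(\tau I)\,dv. \tag{18}$$

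For fixed $\tau$, the substitution $u=t_v+\tau x_v$ is a bi-Lipschitz bijection of $\Re^n$, with $du=\Delta_v(\tau I)\,dv$. In particular, each integral on the right of (18) is at most 1.

**LEMMA 4.2.** *Let $n^{3/4}\le\Lambda\le n$. With probability at least $1-e^{-c\Lambda}$,*

$$v^*\in V,\qquad(\tau_{v^*}-W_{v^*})^2\le\Lambda,\qquad\Delta_{v^*}(G)\le e^{\Lambda+\Psi_{v^*}}.$$

*Proof.* Outside an event of probability $e^{-cn}$ we have $\|G\|\le3\sqrt n$ and $v^*\in V$. By (17) and (18), the second assertion then fails with probability at most $n^Ce^{-\Lambda/4}$.

For the third, fix $v$ and condition on $Gx_v+g=-t_v$. Keep the compression of $G$ to $x_v^\perp$ and resample $Gx_v$ from its original distribution. This gives a matrix $\tilde G$ with the original distribution of $G$ and with $\operatorname{rank}(G-\tilde G)\le2$. With $a=n^{1/6}$, Lemma 2.1 yields

$$\Delta_v(G)\le\Delta_v(G+aI)\le(1+\|G-\tilde G\|)^2\,\Delta_v(\tilde G+aI).$$

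The function $\log\Delta_v(\tilde G+aI)$ is Lipschitz in the independent entries of $\tilde G$ with constant $\sqrt{2n}/a$. Concentration, Jensen's inequality, Lemma 2.1 and (15) therefore give

$$\big(\mathbb E\Delta_v(\tilde G+aI)^4\big)^{1/4}\le e^{4n/a^2}\,\mathbb E\Delta_v((a+\xi)I)\le e^{4n/a^2}\int_0^\infty e^{\psi_v(\tau)+a\tau}d\tau\le e^{\Psi_v+Cn^{2/3}}.$$

By the Cauchy–Schwarz inequality, the conditional mean of $\Delta_v(G)^2\,\mathbf 1\{\|G\|\le3\sqrt n\}$ is at most $e^{2\Psi_v+Cn^{2/3}}$.

Where the third assertion fails, $\Delta_v(G)\le e^{-\Lambda-\Psi_v}\Delta_v(G)^2$. By (8) and (18), the remaining failure probability is at most

$$e^{-\Lambda+Cn^{2/3}}\int_Vp_ve^{\Psi_v}\,dv\le n^Ce^{-\Lambda+Cn^{2/3}}.\qquad\square$$

**LEMMA 4.3.** *There are $c_1,d_0\in(0,1)$, depending only on $\kappa$, with the following property. For each $d\in[n^{-1/5},d_0]$ there is an event $\mathcal T_d$, determined by $(G,g)$ and of probability at least $1-\exp(-cn^{1/5})$, such that for every $\epsilon\in[n^{-2},d]$ and $h$ independent of $(G,g)$,*

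$$\mathbb P\big(\mathcal T_d,\ \ d\le\|S(\epsilon h)\|\le2d,\ \ \epsilon h^TS(\epsilon h)\le c_1\sqrt n\,d^3\big)\le e^{-c_1nd}.$$

*Proof.* **Step 1: the event $\mathcal T_d$.** Consider a cell $V_{\tau,\rho}$ with $\tau\ge\kappa\sqrt n/16$. Put $x(u)=(T+\tau I)^{-1}(u)$ and $R(u)=2\tau x(u)-u$. The map $R$ is nonexpansive. For points $u=t+\tau x$ and $u'=t'+\tau x'$ coming from the graph of $T$,

$$\|u\|^2-\|R(u)\|^2=4\tau\,x^Tt,\qquad\delta(u,u')=4\tau\,(x-x')^T(t-t'). \tag{19}$$

Call a triple of grid points $(\alpha,\beta,s)$ *admissible* if $|\alpha|\le3d$, $|\beta|\le40\sqrt n\,d$ and $d/2\le s\le3d$. For such a triple put

$$b(u)=\alpha\,\Pi(u)-\beta\,x(u),$$

where $\Pi$ projects onto the ball of radius $9\sqrt n$. Since $x(\cdot)$ is $1/\tau$-Lipschitz, $b$ meets the requirements of Lemma 3.2 with $C_1$ depending only on $\kappa$.

Let $\kappa_1=\kappa^2/3600$. Suppose first that $\operatorname{Var}R(u)\le(1-\kappa_1)\rho^2n$ under $\varphi_\rho$. For small $d_0$, Lemma 3.2 gives a constant $c_2>0$ such that

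$$\mathbb P_h\big(\delta(u,\,u+b(u)+sh)\le c_2nd^3\big)\le e^{-c_2nd}\quad\text{for all admissible triples}, \tag{20}$$

except for $u$ in a set of $\varphi_\rho$-measure at most $n^Ce^{-cnd^4}$.

Suppose instead that the variance is larger. Then $\|u\|-\|R(u)\|$ has mean at most $3\kappa_1\sqrt n$. By (19), this quantity is at least $\kappa^2\sqrt n/576$ at all points of the cell with $W_v\ge\kappa\sqrt n/8$. By concentration, the corresponding $u$ form a set of $\varphi_\rho$-measure at most $e^{-cn}$.

Let $\mathcal T_d$ be the event that $v^*\in V$, that $W_{v^*}\ge\kappa\sqrt n/8$ and $\tau_{v^*}\ge\kappa\sqrt n/16$, and that $u=t^*+\tau_{v^*}x^*$ satisfies (20). Corollary 2.3, Lemma 4.2, (17) and (18) show that $\mathcal T_d$ has the stated probability, because $nd^4\ge n^{1/5}$.

**Step 2: counting pairs of solutions.** Let $v_1=v^*$, and let $v_2$ be the parameter of the solution when $g$ is replaced by $g-\epsilon h$. We use subscripts $1,2$ for the associated quantities, and put

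$$z=x_2-x_1=S(\epsilon h),\qquad q=t_2-t_1=\epsilon h-Gz,\qquad\tau=\tau_1.$$

Then $z^Tq=\epsilon h^Tz$. Let $\Lambda=c_3nd$, with $c_3$ chosen below.

Lemma 4.2 applies to $v_1$. It also applies to $v_2$, after the graph of $T$ is divided by $\sqrt{1+\epsilon^2}$. This scaling preserves $\Delta$, $\Psi$ and $\tau_2$, and it divides $W_2$ by $1+\epsilon^2$. So, outside an event of probability $e^{-c\Lambda}$, the conclusions of Lemma 4.2 hold for both solutions, $\|G\|\le3\sqrt n$ and $\|h\|\le2\sqrt n$. Let $\mathcal E$ be the part of the event in the lemma on which all this holds.

On $\mathcal E$ we have $\|q\|\le8\sqrt n\,d$ and $|W_1-W_2|\le C\sqrt n\,d$. Hence $|\tau_2-\tau|\le2\sqrt\Lambda+C\sqrt n\,d$. For small $d_0$, (16) applies to $v_2$ and gives

$$\Delta_1(G)\Delta_2(G)\le e^{C(\Lambda+nd^2)}\,e^{-\tau^2}\Delta_1(\tau I)\Delta_2(\tau I).$$

Given $G$, the pair $(v_1,v_2)$ has density $\Delta_1(G)\Delta_2(G)\varphi_1(t_1+Gx_1)\varphi_\epsilon(q+Gz)$, as in (8). Therefore

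$$\mathbb P(\mathcal E)\le e^{C(\Lambda+nd^2)}\iint_{\mathcal A}e^{-\tau^2}p(v_1,v_2)\,\Delta_1(\tau I)\Delta_2(\tau I)\,dv_2\,dv_1. \tag{21}$$

Here $p(v_1,v_2)$ is the density at $-(t_1,q)$ of the Gaussian vector $(Gx_1+g,\ Gz-\epsilon h)$, with $x_1$ and $z$ held fixed. The set $\mathcal A$ consists of the pairs for which $v_1$ meets the conditions defining $\mathcal T_d$ and

$$d\le\|z\|\le2d,\qquad\|q\|\le8\sqrt n\,d,\qquad z^Tq\le c_1\sqrt n\,d^3.$$

**Step 3: the Gaussian density.** Let $Z=[x_1\ \ z]$ and $Q=Z^TZ+\operatorname{diag}(1,\epsilon^2)$. The covariance $\Sigma$ of the Gaussian vector above acts on $n\times2$ matrices by

$$\Sigma K=KQ-ZK^TZ.$$

It equals $K\mapsto KQ$ when the columns of $K$ are orthogonal to a plane containing $x_1$ and $z$. Also $\Sigma\ge\epsilon^2I$. Hence $\det\Sigma\ge\epsilon^8(\det Q)^{n-2}$.

Put $u_i=t_i+\tau x_i$. For a scalar $\beta$ define

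$$U=[\,u_1\ \ \ u_2-u_1+\beta x_1\,],\qquad K=UQ^{-1},\qquad\Gamma=Z^TK.$$

With $Y=[t_1\ \ q]$, completing the square gives

$$\begin{aligned}-\tfrac12\langle Y,\Sigma^{-1}Y\rangle&\le-\langle K,Y\rangle+\tfrac12\langle K,\Sigma K\rangle\\&=-\tfrac12\operatorname{tr}(Q^{-1}U^TU)+\sum_{i=1}^2\big(\tau\Gamma_{ii}-\tfrac12\Gamma_{ii}^2\big)+\Gamma_{12}(\beta-\Gamma_{21}).\end{aligned}$$

The middle sum is at most $\tau^2$. The last term vanishes if

$$\beta\,(\det Q+Q_{12}^2)=Q_{22}\,z^Tu_1-Q_{12}\,z^T(u_2-u_1).$$

We choose this $\beta$. Since $\det Q\ge Q_{22}\ge\|z\|^2$, it satisfies

$$|\beta|\le\|z\|\|u_1\|+\|u_2-u_1\|\le30\sqrt n\,d.$$

Put $\alpha=Q_{12}/Q_{11}$ and $s^2=\det Q/Q_{11}$. Then $|\alpha|\le2d$ and $d^2/2\le s^2\le5d^2$, and we have shown that

$$e^{-\tau^2}p(v_1,v_2)\le C\epsilon^{-4}\,\varphi_{\rho_1}(u_1)\,\varphi_s(u_2-u_1-\alpha u_1+\beta x_1).$$

On $\mathcal A$, the logarithm of the right side has derivatives $O(n^3)$ with respect to $\rho_1,\alpha,\beta,s$. So rounding these four numbers to the grid costs only a constant factor, and it produces an admissible triple.

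**Step 4: conclusion.** In (21), sum over the cells containing $v_1$ and over the admissible triples, and change variables to $(u_1,u_2)$. Suppose $8c_1\le c_2$. Then (19) gives $\delta(u_1,u_2)\le c_2nd^3$ on $\mathcal A$. Since $\Pi(u_1)=u_1$, (20) bounds each integral over $u_2$ by $e^{-c_2nd}$. Thus

$$\mathbb P(\mathcal E)\le n^C\exp\big(C(c_3+d_0)nd-c_2nd\big).$$

Choose $c_3$ and $d_0$ so small that $C(c_3+d_0)\le c_2/2$. Adding the probability $e^{-c\Lambda}$ discarded in Step 2 and decreasing $c_1$ proves the lemma. □

*Proof of Theorem 4.1.* Fix $d\in[n^{-1/5},d_0]$ and put

$$\eta=c_1/224,\qquad\lambda=\eta\sqrt n\,d^2,\qquad\epsilon^2=\eta d^3/112.$$

We show that, with probability at least $1-\exp(-cn^{1/5})$,

$$\|S(w)\|<8d\qquad\text{for all }\|w\|\le\lambda/2. \tag{22}$$

We first bound the mean response to a random perturbation. For fixed $G$, let $f(p)=\mathbb E_h(T+G)^{-1}(p+2\epsilon h)$. This map is smooth and monotone, with $\|f\|\le1$ and $\|\nabla f\|\le1/(2\epsilon)$. The change of variables $p\mapsto p+\epsilon f(p)$ shows that, for $p=-g$,

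$$\mathbb E\big[\det(I+\epsilon\nabla f(p))\exp\big(-\epsilon p^Tf(p)-\tfrac12\epsilon^2\|f(p)\|^2\big)\big]=1.$$

The eigenvalues of $\epsilon\nabla f$ have real parts in $[0,1]$, so $\log\det(I+\epsilon\nabla f)\ge\frac\epsilon2\operatorname{tr}\nabla f$. By Markov's inequality, $\operatorname{tr}\nabla f(-g)\le7\sqrt n$ outside an event of probability $e^{-\epsilon\sqrt n}+e^{-cn}\le\exp(-cn^{1/5})$. Integration by parts then gives

$$\mathbb E_h\big[2\epsilon h^TS(2\epsilon h)\big]=4\epsilon^2\operatorname{tr}\nabla f(-g)\le\lambda d/4. \tag{23}$$

Now fix $(G,g)$ for which (23) holds and (22) fails. Then $S(\bar w)=D\zeta$ for some $\bar w,D,\zeta$ with $\|\bar w\|\le\lambda/2$, $D\ge8d$ and $\|\zeta\|=1$. Define

$$\mathcal W=\{w:\ d\le\|S(w)\|\le2d,\ \ w^TS(w)\le6\lambda d\}.$$

With probability at least $1/5$, the vector $h$ satisfies

$$h^T\zeta\ge0,\qquad\|h\|\le2\sqrt n,\qquad2\epsilon h^TS(2\epsilon h)\le\lambda d.$$

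For such an $h$, put $w_0=2\epsilon h$ and $w_1=\epsilon h+\lambda\zeta$. We claim that $sw_0$ or $sw_1$ lies in $\mathcal W$ for some $s\in\{1/n,2/n,\dots,1\}$. Note that $\|S(sw_i)\|$ vanishes at $s=0$ and changes by at most $5/\sqrt n\le d$ when $s$ changes by $1/n$.

If $\|S(w_0)\|\ge d$, the claim follows because $w_0^TS(sw_0)$ is nondecreasing in $s$.

Otherwise put $z_0=S(w_0)$ and $z=S(sw_1)$. Monotonicity gives $(z_0-z)^T(w_0-sw_1)\ge0$. Moreover,

$$w_0-sw_1=(2-s)w_1-2\lambda\zeta=(1-s/2)w_0-s\lambda\zeta.$$

Using the first expression against $z$ and the second against $z_0$, we obtain

$$w_1^Tz\le\lambda\big(2\|z\|+\tfrac32d\big)\qquad\text{for }0<s\le1. \tag{24}$$

For $s=1$, monotonicity between $w_1$ and $\bar w$ gives

$$w_1^Tz\ge\lambda D-\tfrac12\lambda(\|z\|+D).$$

With (24), this yields $D\le5\|z\|+3d$, so $\|S(w_1)\|\ge d$. Hence some $s$ in our list has $d\le\|S(sw_1)\|\le2d$, and (24) puts $sw_1$ in $\mathcal W$. The claim is proved.

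One of the $2n$ alternatives in the claim has probability at least $1/(10n)$. By the Cauchy–Schwarz inequality, $\mathbb P(h+m\in E)^2\le e^{\|m\|^2}\mathbb P(h\in E)$ for any fixed vector $m$. Since $\lambda^2/\epsilon^2=c_1nd/2$, we conclude that

$$\sum_{j=1}^{2n}\mathbb P_h\big((j\epsilon/n)h\in\mathcal W\big)\ge(10n)^{-2}e^{-c_1nd/2}. \tag{25}$$

Each $j\epsilon/n$ lies in $[n^{-2},d]$, and $6\lambda d\le c_1\sqrt n\,d^3$. By Lemma 4.3, the left side of (25), multiplied by the indicator of $\mathcal T_d$, has mean at most $2ne^{-c_1nd}$. So (25) and $\mathcal T_d$ hold together with probability at most $200n^3e^{-c_1nd/2}$. This proves (22) with the stated probability.

Finally, take a union bound over $d=2^jn^{-1/5}\le d_0$, $j\ge0$. For each $x\in X$ we have $x-x^*=S(w)$ for some $w$ of norm $\sqrt n\operatorname{res}(x)$. Apply (22) with the least such $d$ satisfying $\operatorname{res}(x)\le\eta d^2/2$. This gives (5). If there is no such $d$, then $\operatorname{res}(x)\ge\eta d_0^2/8$, and (5) follows from $\|x-x^*\|\le2$. □

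Two examples show the role of the hypotheses. In both, $F_0=0$.

* The condition on $\omega$ cannot be dropped. If $X$ is the segment $[-1,1]$ on the first axis, then every point of $X$ has residual at most $|g_1|/\sqrt n$.
* The vector $g$ alone does not suffice. Delete $G$ from (3), and let $X=[-(2n)^{-1/2},(2n)^{-1/2}]^{n-1}\times[-\frac12,\frac12]$, for which $\omega$ is bounded below. Setting the last coordinate of $x^*$ to zero gives a point at distance $\frac12$ with residual $|g_n|/\sqrt n$.

The next result shows that $\sqrt{\operatorname{res}(x)}$ in (5) cannot be replaced by a higher power of the residual, even if $n^{-1/5}$ is replaced by any other sequence tending to zero.

**PROPOSITION 4.4.** *Let $X=[-n^{-1/2},n^{-1/2}]^n$ and $F_0=0$. There is an absolute constant $C$ such that, for each small $d>0$ and all large $n$, with probability at least $1/2$ some $y\in X$ satisfies*

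$$\|y-x^*\|\ge d/2,\qquad\operatorname{res}(y)\le Cd^2\sqrt{\log(1/d)}.$$

*Proof.* Let $\beta=C_2d\sqrt{\log(1/d)}$, with $C_2$ a large constant. Define

$$I_1=\{i:\sqrt n|x_i^*|<1-\beta\},\qquad I_2=\{i:|t_i^*|>\beta\},$$

and let $I_0$ contain the remaining indices. In (7), $x_i$ is $\rho h_i/\tau$ truncated to $[-n^{-1/2},n^{-1/2}]$. The proofs of Theorem 2.2 and Corollary 2.3 show that, with probability tending to 1, any solution of (7) has $c\sqrt n\le\tau\le\|(h,h_0)\|\le2\sqrt n$. Theorem 2.2 and the Glivenko–Cantelli theorem then give $|I_0|\le C\beta n$ and $|I_1|,|I_2|\ge cn$ with probability tending to 1.

We next use the semicircle law and the concentration of the spectral distribution, whose failure probability is $e^{-c(\beta)n^2}$ [3, Ch. 2]. This permits a union bound over all principal submatrices of order at least $cn$. With probability tending to 1, the matrix $G_{I_1I_1}$ therefore has more than $|I_0|+3$ singular values below $C\beta\sqrt n$. In the corresponding singular subspace of $\Re^{I_1}\subset\Re^n$, choose a unit vector $p$ uniformly subject to

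$$(Gp)_{I_0}=0,\qquad p\perp x^*,\qquad(Gp)_{I_2}\perp x^*,t^*.$$

Here a subscripted vector is extended by zeros.

For the cube, $\Delta_v(G)$ is the principal minor of $G$ on the free coordinates. By (8), the distribution of $G$ given $v^*$ is invariant under orthogonal maps that preserve $\Re^{I_1}$ and $\Re^{I_2}$ and that fix $x^*$, $t^*$ and every vector of $\Re^{I_0}$. So $p$, and the direction of $(Gp)_{I_2}$ when it is nonzero, are uniform on spheres of dimension at least $cn$.

Let $p'$ be the part of $p$ on the coordinates where $d|p_i|>\beta/\sqrt n$. Let $q'$ be the part of $(Gp)_{I_2}$ on the coordinates where $d|(Gp)_i|>\beta$. On the event $\|G\|\le3\sqrt n$, the mean of $\|p'\|^2+\|q'\|^2/n$ is at most $Ce^{-c\beta^2/d^2}\le d^4$. Hence $\|p'\|\le d$ and $\|q'\|\le d\sqrt n$, except with probability $d^2+o(1)$.

Put $y=x^*+d(p-p')$ and $t=t^*-d((Gp)_{I_2}-q')$. Then $y\in X$, $t\in N_X(y)$ and $\|y-x^*\|\ge d/2$. Moreover,

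$$\|t+Gy+g\|=d\,\|(Gp)_{I_1}+q'-Gp'\|\le Cd\beta\sqrt n.\qquad\square$$

## 5. Rates for Projection-Type Methods.

In this section $F$ has Lipschitz constant $L\ge1$. If $F_0$ has Lipschitz constant $L_0$, then $L=L_0+3$ will do with high probability.

For a monotone map $\Phi$ with Lipschitz constant $\lambda$, a *basic step* from $x$ computes

$$z=\Big[x-\frac{\Phi(x)}{2\lambda}\Big]^+,\qquad p=x-z-\frac{\Phi(x)-\Phi(z)}{2\lambda},\qquad x^{new}=x-\frac{\|x-z\|^2}{2\|p\|^2}\,p,$$

with $x^{new}=x$ if $z=x$. This is Algorithm 3.1 of [20] with $P=I$, $\theta=1$ and $\alpha=1/(2\lambda)$.

Suppose $\Phi$ is strongly monotone with modulus $\nu\ge0$, and let $\bar x$ solve VI$(X,\Phi)$. We have

$$2\lambda p\in\Phi(z)+N_X(z),\qquad\|p\|\le\tfrac32\|x-z\|,\qquad p^T(x-z)\ge\tfrac12\|x-z\|^2. \tag{26}$$

The inclusion gives $p^T(z-\bar x)\ge\nu\|z-\bar x\|^2/(2\lambda)$. Expanding the square, as in [20], yields

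$$\|x^{new}-\bar x\|^2\le\|x-\bar x\|^2-\frac19\|x-z\|^2-\frac{2\nu}{9\lambda}\|z-\bar x\|^2. \tag{27}$$

If $\lambda=3L$ and $0<\nu\le L$, each step multiplies $\|x-\bar x\|^2$ by at most $1-\nu/(27L)$. Let $\mathrm{Solve}(\Phi,a,\nu)$ denote the result of $\lceil113L/\nu\rceil$ such steps from $a$. It lies within $\|a-\bar x\|/8$ of $\bar x$.

The method below combines two known devices: restarting under an error bound (see, e.g., [4]) and recursive regularization [1, 7]. It does not use $\mu$, $\kappa$ or the decomposition (3).

**ALGORITHM 5.1.** *Choose $a^0\in X$ and $k=2^m$, and put $\nu_j=2^{-j}L$. For $j=0,\dots,m-1$, let*

$$a^{j+1}=\mathrm{Solve}\big(F+\nu_j(\cdot-a^j),\,a^j,\,\nu_j\big).$$

*Then put $b^0=a^m$ and $\Phi_0=F$. For $j=0,\dots,m$, let*

$$\Phi_{j+1}=\Phi_j+\nu_{m-j}(\cdot-b^j),\qquad b^{j+1}=\mathrm{Solve}(\Phi_{j+1},\,b^j,\,\nu_{m-j}).$$

*Return the point $y=z$ of one more basic step for $\Phi_{m+1}$ from $b^{m+1}$, with $\lambda=3L$.*

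All maps used here have Lipschitz constant at most $3L$. The algorithm takes at most $340k$ basic steps, each with one projection and two evaluations of $F$.

**THEOREM 5.2.** *Assume the hypotheses of Theorem 4.1, and let $F$ have Lipschitz constant $L\ge1$. On the event (5), the following hold with $C$ depending only on $\kappa$.*

*(a) The iterates of the basic step for $F$, with $\lambda=L$ and $x^0\in X$, satisfy*

$$\|x^k-x^*\|\le C\big(L/\sqrt k+n^{-1/5}\big).$$

*(b) The output of Algorithm 5.1 satisfies*

$$\|y-x^*\|\le C\Big(\frac Lk+n^{-1/5}\Big),\qquad\operatorname{res}(y)\le C\,\frac Lk\Big(\frac Lk+n^{-1/5}\Big).$$

*Proof.* (a) Put $D_i=\|x^i-x^*\|$. By (27), $D_i$ is nonincreasing and $\|x^i-z^i\|\le3D_i\le6$. By (26), $\operatorname{res}(z^i)\le3L\|x^i-z^i\|$. So (5) gives

$$D_i\le5\mu\sqrt{L\|x^i-z^i\|}+\mu n^{-1/5}.$$

If $D_k\ge2\mu n^{-1/5}$, then (27) yields $D_{i+1}^2\le D_i^2-D_i^4/(300\mu^2L)^2$ for $i<k$. Hence $D_k\le300\mu^2L/\sqrt k$.

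(b) Put $D_j=\|a^j-x^*\|$, and let $\bar a^j$ be the exact solution of the $j$th problem in the first loop. It is a proximal point of $a^j$, so $\|\bar a^j-a^j\|\le D_j$ and $\operatorname{res}(\bar a^j)\le\nu_jD_j$. By (5),

$$D_{j+1}\le\tfrac18D_j+\mu\sqrt{\nu_jD_j}+\mu n^{-1/5}\le\tfrac14D_j+2\mu^2\nu_j+\mu n^{-1/5}.$$

Induction gives $D_j\le8\mu^2\nu_j+2\mu n^{-1/5}$.

Let $\bar b^j$ solve VI$(X,\Phi_j)$, with $\bar b^0=x^*$. The same proximal inequality gives $\|b^j-\bar b^{j+1}\|\le\|b^j-\bar b^j\|$. Therefore

$$\|b^j-\bar b^j\|\le8^{-j}D_m,\qquad\|b^{j+1}-b^j\|\le\tfrac98\,8^{-j}D_m.$$

By (27), $\|y-b^{m+1}\|\le3\cdot8^{-m-1}D_m$. So $\|y-b^j\|\le2\cdot8^{-j}D_m$ for $j\le m$, and in particular $\|y-x^*\|\le3D_m$. Finally, (26) and the definition of $\Phi_{m+1}$ give

$$\operatorname{res}(y)\le9L\|y-b^{m+1}\|+\sum_{j=0}^m2^j\nu_m\|y-b^j\|\le7\nu_mD_m.$$

Since $\nu_m=L/k$, both assertions follow. □

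For $k\le n^{1/5}$, the residual is thus $O(L^2/k^2)$. In the same range of $k$, the worst-case lower bound for monotone Lipschitz problems has order $L/k$ [17].

## 6. Concluding Remarks.

A Gaussian skew-symmetric term contributes nothing to $(F(x)-F(y))^T(x-y)$. Theorem 2.2 shows that it nevertheless acts on the distribution of the solution like a positive multiple of the identity. Under the width condition, Theorem 3.1 converts this into a square-root error bound, whatever the finer structure of $X$ and $F_0$. The cube shows that the exponent is the best one for the class.

The results have limits. The term $n^{-1/5}$ comes from our concentration estimates, and we do not claim that it is optimal. Because of this term, (5) says nothing about the final linear rate, and so it complements (2). The constants depend on $\kappa$ in a way that we have not tracked, and we report no computations.

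The model also requires a bounded $X$, a dense Gaussian $G$ and an independent $g$. It does not include the sparse linear programs or the planted complementarity problems tested in [20]. Theorem 3.1 does not involve $G$, so it may be useful for such models once a replacement for Lemma 2.1(c) is found.
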